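# A SHORT CONVERGENCE PROOF FOR THE CQ ALGORITHM WITH VARIABLE STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Su (Fixed Point Theory 12 (2011), 489–496) proved that the CQ algorithm converges for every solvable split feasibility problem in $\mathbb{R}^n$ under two step rules, one normalized and one not, built from a positive sequence that is square summable but not summable. They derived this from two theorems on zeros of operators, which assume weak inverse strong monotonicity for the first rule and inverse strong monotonicity for the second. We prove all three theorems from one descent inequality, common to both rules. The proof adapts a classical argument for the subgradient method. It needs no lemma on real sequences, no Lipschitz estimate along the iterates and no prior proof that the residuals converge.

**Key Words and Phrases:** Split feasibility problem, CQ algorithm, variable step, inverse strongly monotone operator, Fejér monotonicity.

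**2020 Mathematics Subject Classification:** 47J25, 47J20, 65K10, 90C25.

## 1. Introduction

Let $C\subset\mathbb{R}^n$ and $Q\subset\mathbb{R}^m$ be nonempty closed convex sets, and let $A$ be a real $m\times n$ matrix. The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point $x$ with

$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$

Byrne's CQ algorithm [5] is the iteration

$$x_{k+1}=P_C\big(x_k-\tau_k f(x_k)\big), \tag{1.2}$$

with $f=A^t(I-P_Q)A$ and a constant step in $(0,2/\|A\|^2)$. To dispense with an estimate of $\|A\|$, Yang [12] took $\tau_k=\varrho_k/\|f(x_k)\|$, where

$$\varrho_k>0,\qquad \sum_{k=1}^\infty\varrho_k=\infty,\qquad \sum_{k=1}^\infty\varrho_k^2<\infty. \tag{1.3}$$

His convergence result requires $Q$ to be bounded and $A$ to have full column rank. Wang, Xu and Su [11] showed that solvability of (1.1) suffices, both for Yang's step and for $\tau_k=\varrho_k$. More generally, they proved that (1.2) converges to a zero of $f$ in $C$, if there is one, when $f$ is weakly inverse strongly monotone (for Yang's step) or inverse strongly monotone (for $\tau_k=\varrho_k$). Another step rule that avoids $\|A\|$ was later given in [10].

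The two rules have separate proofs in [11], and much of each is spent showing that $f(x_k)\to0$. This note obtains the same conclusions, under the same hypotheses, from one observation: under either rule, and for every solution $z$, the quantity

$$\|x_k-z\|^2+\sum_{j\ge k}\varrho_j^2$$

eventually drops by at least $\tau_k\langle f(x_k),x_k-z\rangle$ at each step. Applied to an arbitrary solution, this produces a cluster point that is a solution. Applied to that cluster point, it gives convergence.

The ideas behind this argument are classical. Finding one optimal cluster point and then using the tail of a convergent series is the standard approach to the subgradient method; see Correa and Lemaréchal [8], Alber, Iusem and Solodov [1], and the proof of [4, Theorem 2.1]. This is the closest earlier work, since for the SFP the operator $f$ is the gradient of $\frac12\operatorname{dist}(Ax,Q)^2$. Cluster points are found in a similar way for paramonotone variational inequalities [2, 3]. Adding the tail to the squared distance is a familiar device for quasi-Fejér sequences, for which see [7]. Absorbing a quadratic term by co-coercivity is the usual way to handle constant steps.

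Our contribution is to combine these devices into one inequality for both rules. The resulting proof needs no objective function, no assumed bound on $f$, no separate boundedness argument for the unnormalized step, and no appeal to the theory of paramonotone operators or quasi-Fejér sequences. We know of no shorter proof of the theorems of [11].

Section 2 isolates the properties of $f$ that are used and verifies them. Section 3 contains the algorithms and the convergence proof.

## 2. Preliminaries

We use two textbook facts (see [9]) about the projection $P_D$ onto a nonempty closed convex subset $D$ of a Euclidean space: it is nonexpansive, and

$$\langle u-P_Du,\;P_Du-v\rangle\ge0\quad\text{for all } u \text{ and all } v\in D. \tag{2.1}$$

**Definition 2.1.** An operator $f:\mathbb{R}^n\to\mathbb{R}^n$ is *weakly inverse strongly monotone* (wism) if, for some continuous $g:\mathbb{R}^n\times\mathbb{R}^n\to(0,\infty)$,

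$$\langle f(x)-f(y),x-y\rangle\ge g(x,y)\|f(x)-f(y)\|^2\quad\text{for all }x,y. \tag{2.2}$$

It is *inverse strongly monotone* (ism), or co-coercive, if $g$ can be taken constant.

Given $f:\mathbb{R}^n\to\mathbb{R}^n$, put $S=\{z\in C: f(z)=0\}$. Besides continuity, we shall use only the condition

$$\langle f(x),x-z\rangle>0\quad\text{whenever } z\in S \text{ and } f(x)\ne0, \tag{2.3}$$

or the stronger condition that, for some $\gamma>0$,

$$\langle f(x),x-z\rangle\ge\gamma\|f(x)\|^2\quad\text{for all } z\in S,\ x\in\mathbb{R}^n. \tag{2.4}$$

**Lemma 2.2.** *A wism operator is continuous and satisfies* (2.3). *An ism operator also satisfies* (2.4).

*Proof.* Taking $y=z$ in (2.2) gives (2.3), and gives (2.4) when $g$ is constant. By the Cauchy–Schwarz inequality, (2.2) implies $\|f(x)-f(y)\|\le\|x-y\|/g(x,y)$, which tends to $0$ as $x\to y$. □

**Lemma 2.3.** *Suppose that* (1.1) *is solvable, and let $f=A^t(I-P_Q)A$. Then $f$ is continuous, $S$ is the solution set of* (1.1), *and* (2.4) *holds.*

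*Proof.* Continuity follows from that of $P_Q$. Let $z$ solve (1.1), let $x\in\mathbb{R}^n$, and put $r=Ax-P_QAx$, so that $f(x)=A^tr$. By (2.1),

$$\langle f(x),x-z\rangle=\|r\|^2+\langle r,P_QAx-Az\rangle\ge\|r\|^2 .$$

Hence $f(x)=0$ if and only if $r=0$, that is, $Ax\in Q$. This identifies $S$. Since $\|f(x)\|\le\|A\|\|r\|$, the same inequality gives (2.4) with $\gamma=1/(1+\|A\|^2)$. □

## 3. Iterative algorithms and their convergence analysis

Let $f:\mathbb{R}^n\to\mathbb{R}^n$, and let $(\varrho_k)$ satisfy (1.3). We write $f_k=f(x_k)$.

**Algorithm 3.1.** From any $x_1\in\mathbb{R}^n$, iterate (1.2) with $\tau_k=\varrho_k/\|f_k\|$ if $f_k\ne0$, and $\tau_k=\varrho_k$ if $f_k=0$.

**Algorithm 3.2.** From any $x_1\in\mathbb{R}^n$, iterate (1.2) with $\tau_k=\varrho_k$.

**Remark 3.3.** These are Algorithms 3.1 and 3.3 of [11] without their stopping tests, so every infinite sequence considered there is covered. The tests may be restored when $S\neq\emptyset$ and (2.3) holds. If $x_{k+1}=x_k$, then $x_k\in C$ and (2.1) gives $\langle f_k,x_k-z\rangle\le0$ for $z\in S$, so $x_k\in S$. The test $f_k=0$ also certifies a solution, provided $x_k\in C$. This proviso is automatic for $k\ge2$, but must be checked for $k=1$.

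**Theorem 3.4.** *Let $f:\mathbb{R}^n\to\mathbb{R}^n$ be continuous, let $S\neq\emptyset$, and assume* (1.3). *Suppose that either*

(a) *$(x_k)$ is generated by Algorithm 3.1 and* (2.3) *holds, or*

(b) *$(x_k)$ is generated by Algorithm 3.2 and* (2.4) *holds.*

*Then $(x_k)$ converges to a point of $S$.*

*Proof.* For $z\in S$ put $E_k(z)=\|x_k-z\|^2+\sum_{j\ge k}\varrho_j^2$. Since $P_C$ is nonexpansive and fixes $z$,

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\tau_k\langle f_k,x_k-z\rangle+\tau_k^2\|f_k\|^2 .$$

In case (a), the last term is at most $\varrho_k^2$. In case (b), it is at most $\tau_k\langle f_k,x_k-z\rangle$ as soon as $\varrho_k\le\gamma$. So in both cases, for all large $k$ and all $z\in S$,

$$0\le\tau_k\langle f_k,x_k-z\rangle\le E_k(z)-E_{k+1}(z). \tag{3.1}$$

Fix $z\in S$. By (3.1), $(x_k)$ is bounded and $\sum_k\tau_k\langle f_k,x_k-z\rangle<\infty$. By continuity $(f_k)$ is bounded too, so $\sum_k\varrho_k=\infty$ implies $\sum_k\tau_k=\infty$. Hence there is a subsequence along which $\langle f_k,x_k-z\rangle\to0$ and $x_k$ tends to some $\hat x\in C$. Then $\langle f(\hat x),\hat x-z\rangle=0$, and (2.3) gives $\hat x\in S$.

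Now take $z=\hat x$ in (3.1). The sequence $E_k(\hat x)$ is eventually nonincreasing, and it tends to $0$ along the subsequence. Therefore $\|x_k-\hat x\|^2\le E_k(\hat x)\to0$. □

The next theorem consists of Theorems 3.6, 3.7 and 3.8 of [11], in that order.

**Theorem 3.5** (Wang, Xu and Su). *Assume* (1.3).

(i) *If $f:\mathbb{R}^n\to\mathbb{R}^n$ is wism and has a zero in $C$, then the sequence of Algorithm 3.1 converges to such a zero.*

(ii) *If $f:\mathbb{R}^n\to\mathbb{R}^n$ is ism and has a zero in $C$, then the sequence of Algorithm 3.2 converges to such a zero.*

(iii) *If* (1.1) *is solvable and $f=A^t(I-P_Q)A$, then the sequence of either algorithm converges to a solution of* (1.1).

*Proof.* Apply Theorem 3.4, using Lemma 2.2 for (i) and (ii), and Lemma 2.3 for (iii). □

**Remark 3.6.** For each algorithm, the proof in [11] uses a lemma on real sequences to show that $\|x_k-z\|$ converges. It then estimates the increments of $\|f_k\|^2$ by Lipschitz continuity, and uses the lemma again to obtain $f_k\to0$. For wism operators it also needs a uniform lower bound for $g$ on a compact set. None of these steps occurs above, and $f_k\to0$ is now a consequence of convergence.

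Accordingly, Theorem 3.4 applies to more operators. With $C=\mathbb{R}$, case (a) covers $f(x)=x^{1/3}$, which is not locally Lipschitz. Both cases cover $f(x)=x(2+\sin x)$, which is not monotone but satisfies (2.4) with $\gamma=1/3$. Like the results of [11], the theorem is finite-dimensional, since the choice of $\hat x$ uses compactness.
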